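# Monte Carlo maximization of likelihood: The exact order of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract** Each step of the Geyer–Thompson algorithm approximates the gradient of a log-likelihood on a ball by importance sampling. We determine, up to universal constant factors, how many draws make this approximation uniformly accurate, as a function of the radius, the dimension, the accuracy and the confidence level. The upper bound halves the exponent in the main theorem of Younes' convergence study, and stays bounded as the dimension grows. The lower bound holds for every estimator. We deduce the order of the cost of an optimal strategy, and extend the results to coordinatewise norms and to Markov chain sampling.

**Keywords** Empirical processes, Gibbs distributions, importance sampling, maximum likelihood estimator, minimax lower bounds

## 1 Introduction

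Let $\Omega$ be a finite set, too large to be enumerated, and let $H:\Omega\to\mathbb R^d$. The log-likelihood of the exponential family

$$\pi_\theta(x)=Z_\theta^{-1}e^{-\langle\theta,H(x)\rangle},\qquad\theta\in\mathbb R^d,$$

contains the intractable constant $Z_\theta$. Geyer and Thompson [9] draw $k$ configurations from some $\pi_\psi$, reweight them to approximate the likelihood on a ball of radius $a$ around $\psi$, and restart from the maximizer of the approximation. Consistency as $k\to\infty$ is proved in [8].

For finite $k$, Younes [18] reduced the analysis to a bound on $\Delta$, the largest error on the gradient over the ball. Write $|H|$ for the diameter of $H(\Omega)$, and $R=a|H|$. His theorem 1 guarantees $\Delta\le\eta$ with probability $1-\delta$ only when $k$ is at least of order

$$e^{2R}\,\frac{|H|^2}{\eta^2}\Big(d|H|^2+\log\frac d\delta\Big).$$

Other estimates are now available, partly because a reweighted mean is also the output of a softmax attention head. For one parameter fixed in advance, a second moment computation gives the order $e^R|H|^2/\eta^2$ at fixed confidence; see [1], [6], and [5] for a finer criterion. Uniformly over the ball, Bohbot et al. [2] use chaining, with constants that depend on $d$. Cohen [7, theorem 3.7] gives a dimension-free sampling bound, but its factor is again $e^{2R}$ (there $R$ is computed from the radius of $H(\Omega)$ about its mean). The relative deviation inequality of Li, Long and Srinivasan [12] (see also [16]), applied to the importance weights, has the factor $e^R$, but multiplies it by $d(1+R)$.

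We prove that the necessary and sufficient sample size, in the worst case over models, is of order

$$e^{R}\,\frac{|H|^2}{\eta^2}\Big((d-1)\log\Big(1+\frac Rd\Big)+\log\frac1\delta\Big).\tag{1}$$

The first term in the parentheses is the price of uniformity. It vanishes for $d=1$, grows like $\log R$ in any other fixed dimension, and never exceeds $R$. Our constants are universal, and we have not tried to optimize them.

Section 3 contains the main idea, a representation of the weights as mixtures. Section 4 proves both halves of (1). In section 5 we bound the error of the iterates uniformly in time. In section 6 we solve, up to constants, the optimization over general strategies which was left open in [18]. Draws are independent and norms are Euclidean until section 7, apart from one lemma prepared for that section.

## 2 Algorithm

Assume that $H$ is not constant, fix an observation $x_0$, and put $H_0=H(x_0)$. Let $E_\psi$ be the expectation under $\pi_\psi$. For a sample $X_1,\dots,X_k$ of $\pi_\psi$, write $\hat Eg=k^{-1}\sum_pg(X_p)$. The log-likelihood and its approximation are

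$$f(\theta)=-\langle\theta,H_0\rangle-\log Z_\theta,\qquad\hat f_{\psi,k}(\theta)=-\langle\theta,H_0\rangle-\log Z_\psi-\log\hat Ee^{-\langle\theta-\psi,H\rangle}.$$

The algorithm takes a fresh sample at each step and chooses

$$\theta_{n+1}\in\operatorname{argmax}\{\hat f_{\theta_n,k_n}(\theta):|\theta-\theta_n|\le a_n\}.\tag{2}$$

In terms of the weights $w_\theta=\pi_\theta/\pi_\psi$,

$$\hat f'_{\psi,k}(\theta)-f'(\theta)=\frac{\hat E(w_\theta H)}{\hat Ew_\theta}-E_\psi(w_\theta H).\tag{3}$$

We set

$$\Delta=\sup_{|\theta-\psi|\le a}|\hat f'_{\psi,k}(\theta)-f'(\theta)|,\qquad|H|=\max_{x,y}|H(x)-H(y)|.$$

In [18], the symbol $|H|$ denotes first this diameter and later the largest oscillation of a coordinate of $H$, which we write $|H|_\infty$. The proof there requires the norms on $\theta$ and on $H$ to be dual, so the second reading concerns

$$\Delta_\infty=\sup_{|\theta-\psi|_1\le a}|\hat f'_{\psi,k}(\theta)-f'(\theta)|_\infty.$$

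We treat both readings.

## 3 Deterministic bounds

For a single $\theta$, the factor $e^R$ comes from the inequality $w_\theta^2\le e^Rw_\theta$. We show that it survives when $w_\theta$ is replaced by an unbiased random version whose law carries little information about $\theta$. Let $\mathcal K$ denote the Kullback–Leibler divergence.

**Definition** A family $\mathcal W$ of positive functions on $\Omega$ has an *$(M,L)$-representation* if there are a probability space $(\mathcal S,\nu)$ and functions $\varphi_s:\Omega\to[0,\infty)$, measurable in $s\in\mathcal S$, with the following property. For each $w\in\mathcal W$ there are a probability $\rho$ on $\mathcal S$, a measurable $c:\mathcal S\to[0,\infty)$ and a number $M_w\le M$ such that, pointwise on $\Omega$,

$$\int c(s)\varphi_s\,\rho(ds)=w,\qquad\int c(s)^2\varphi_s^2\,\rho(ds)\le M_ww,\qquad M_w\,\mathcal K(\rho,\nu)\le ML.\tag{4}$$

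The next proof uses the familiar passage from the exponential kernel to the Gaussian one (see [3], [7]).

**Lemma 1** *Let $R\ge a\max_x|H(x)-E_\psi H|$. The family $\{w_\theta:|\theta-\psi|\le a\}$ has an $(e^R,L)$-representation with $L=\frac d2\log(1+\frac{9R}{2d})$. For $d=1$ it also has one with $L=5/2$.*

*Proof:* Put $Y=(a/R)(E_\psi H-H)$ and $u=(R/a)(\theta-\psi)$, so that $|Y|\le1$ and $|u|\le R$. Then $w=w_\theta=e^{\langle u,Y\rangle}/z$, where $z=E_\psi e^{\langle u,Y\rangle}\ge1$ by Jensen's inequality. Take $\mathcal S=\mathbb R^d$ and

$$\varphi_s=\exp\Big(\langle s,Y\rangle-\frac R4|Y|^2\Big),\qquad\rho=\mathcal N\Big(\frac{3u}2,\frac R2I\Big).$$

Write $s=3u/2+g$ and set $c(s)=z^{-1}\exp(-\langle g,u\rangle/R-|u|^2/(4R))$. Expanding the square shows that

$$c(s)\varphi_s=w\exp\Big(\Big\langle g,Y-\frac uR\Big\rangle-\frac R4\Big|Y-\frac uR\Big|^2\Big).$$

Under $\rho$ this has mean $w$, and second moment

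$$w^2\exp\Big(\frac R2\Big|Y-\frac uR\Big|^2\Big)=\frac wz\exp\Big(\frac{R|Y|^2}2+\frac{|u|^2}{2R}\Big).$$

We may therefore take $M_w=e^{R-t}$, where $t=(R^2-|u|^2)/(2R)\ge0$.

Let $\lambda=1+9R/(2d)$ and $\nu=\mathcal N(0,\frac{\lambda R}2I)$. Then

$$\mathcal K(\rho,\nu)=\frac d2\log\lambda+\frac12\Big(\frac{d+9|u|^2/(2R)}\lambda-d\Big)\le\frac d2\log\lambda.$$

For $d=1$, take instead for $\nu$ the average of the two laws $\mathcal N(\pm3R/2,R/2)$. Then

$$\mathcal K(\rho,\nu)\le\log2+\frac{9(R-|u|)^2}{4R}\le\log2+\frac{9t}2,$$

and $e^{-t}(\log2+9t/2)\le\log2+9/(2e)<5/2$. $\square$

For coordinatewise norms, we replace the Gaussian perturbation by random thresholds.

**Lemma 2** *Let $R=a|H|_\infty$. The family $\{w_\theta:|\theta-\psi|_1\le a\}$ has an $(e^R,L_\infty)$-representation with*

$$L_\infty=d\log\Big(1+2\log\Big(1+\frac Rd\Big)\Big)+R\log\Big(1+\frac dR\Big).$$

*Proof:* Put $h_j^+=(H^{(j)}-\min H^{(j)})/|H|_\infty$ and $h_j^-=1-h_j^+$. Both take values in $[0,1]$. Let $\sigma_j$ be the sign of $\theta_j-\psi_j$ (either sign if it is zero), and let $u_j=|H|_\infty|\theta_j-\psi_j|$. Then $\sum_ju_j\le R$ and

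$$w=z^{-1}\exp\Big(-\sum_ju_jh_j^{\sigma_j}\Big),\qquad z\ge e^{-R}.$$

Let $\mathcal S$ be the $d$-th power of $\{*\}\cup(\{+,-\}\times[0,1))$. Let $\varphi_s$ be the indicator that $h_j^\sigma\le t$ for every $j$ such that $s_j=(\sigma,t)$; the symbol $*$ imposes no condition.

Take $c=1/z$ and $\rho=\bigotimes_j\rho_j$, where $\rho_j$ has mass $e^{-u_j}$ at $*$ and density $u_je^{-u_jt}$ on $\{\sigma_j\}\times[0,1)$. The $j$-th condition holds with probability $\exp(-u_jh_j^{\sigma_j})$. Hence $c\varphi_s$ has mean $w$ and second moment $w/z\le e^Rw$.

Put $b=d/R$ and $A=1+2\log(1+1/b)$. Let $\nu=\nu_1^{\otimes d}$, where $\nu_1$ has mass $1/A$ at $*$ and density $1/(A(t+b))$ on both intervals. The ratio $d\rho_j/d\nu_1$ is at most $A$ at $*$, and at most $A(1+u_jb)$ elsewhere. Thus

$$\mathcal K(\rho_j,\nu_1)\le\log A+\min(1,u_j)\log(1+u_jb)\le\log A+u_j\log(1+b),$$

by Bernoulli's inequality when $u_j\ge1$. Summing over $j$ ends the proof. $\square$

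## 4 Stochastic bounds

Here is our main result.

**Theorem 1** *Let $R=a|H|$. For all $\psi\in\mathbb R^d$, $k\ge1$ and $a,\eta>0$,*

$$P(\Delta>\eta)\le5\Big(1+\frac{5R}d\Big)^{(d-1)/2}\exp\Big(-\frac{k\eta^2e^{-R}}{200|H|^2}\Big).$$

*The same holds with the smaller value $R=a\max_x|H(x)-E_\psi H|$.*

The prefactor is at most $5e^{5R/2}$ in every dimension. With the smaller value of $R$, the factor $e^{2R}$ in the sample size of [7] thus becomes $(1+R)e^R$.

For the converse, call *estimator* any rule, possibly randomized, which maps $H(X_1),\dots,H(X_k)$ to a function $\hat g$ on the ball. It may use $d,\psi,a,\eta,H_0$ and a bound $D$ on $|H|$, but has no other knowledge of the model $(\Omega,H)$.

**Theorem 2** *Let $0<\eta\le D/50$ and $R=aD$. For all $d,\psi,k,a$ and every estimator,*

$$\sup_{|H|\le D}P\Big(\sup_{|\theta-\psi|\le a}|\hat g(\theta)-f'(\theta)|>\eta\Big)\ge\frac1{16}\min\Big\{1,\Big(1+\frac R{13d}\Big)^{(d-1)/2}\exp\Big(-\frac{1250\,k\eta^2e^{-R}}{D^2}\Big)\Big\}.$$

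Let $k^*(\delta)$ be the least $k$ for which some estimator makes the left-hand side at most $\delta$. We write $\asymp$ for equality up to universal constant factors. Solving both inequalities for $k$ gives (1):

**Corollary 1** *For $\eta\le D/50$ and $\delta\le1/32$,*

$$k^*(\delta)\asymp e^R\frac{D^2}{\eta^2}\Big((d-1)\log\Big(1+\frac Rd\Big)+\log\frac1\delta\Big),$$

*and $\hat f'_{\psi,k}$ attains this order.*

### 4.1 Self-normalized deviation inequalities

For a function $V$ from $\Omega$ to a Euclidean space, put

$$\xi(V)=\frac{|\hat EV-E_\psi V|^2}{\hat E|V|^2+E_\psi|V|^2}\in[0,2],$$

with the convention $0/0=0$. Say that a sample, independent or not, has *effective size* $n$ if

$$E\exp\big(\tfrac38n\,\xi(V)\big)\le2\tag{5}$$

for every $V$ such that $\langle V(x),V(y)\rangle\ge0$ for all $x,y$. The following symmetrization is in the manner of Panchenko [14].

**Lemma 3** *An independent sample of size $k$ has effective size $k$.*

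*Proof:* Let $(X'_p)$ be an independent copy of the sample, and $E'$ the expectation over this copy. Put

$$S=\sum_p\big(V(X_p)-V(X'_p)\big),\qquad Q=\sum_p\big(|V(X_p)|^2+|V(X'_p)|^2\big).$$

By Cauchy–Schwarz, $k\xi(V)=|E'S|^2/E'Q\le E'(|S|^2/Q)$. By Jensen's inequality, it suffices to prove $Ee^{\lambda|S|^2/Q}\le2$ for $\lambda=3/8$.

The vectors $v_p=(V(X_p)-V(X'_p))/\sqrt Q$ satisfy $\sum_p|v_p|^2\le1$, by the hypothesis on $V$. Exchanging $X_p$ and $X'_p$ changes the sign of $v_p$ and preserves $Q$, so we may insert independent uniform signs $\epsilon_p$. For fixed $(v_p)$ and a standard Gaussian vector $g$,

$$Ee^{\lambda|\sum\epsilon_pv_p|^2}=Ee^{\sqrt{2\lambda}\sum\epsilon_p\langle g,v_p\rangle}\le Ee^{\lambda\sum\langle g,v_p\rangle^2}\le(1-2\lambda)^{-1/2}=2.$$

The last inequality is Jensen's, with weights $|v_p|^2$. $\square$

Uniformity will come from the Donsker–Varadhan inequality $\int F\,d\rho\le\mathcal K(\rho,\nu)+\log\int e^Fd\nu$, valid for bounded $F$. Its use with Gaussian perturbations is the PAC-Bayesian method, as in Catoni and Giulini [4]. Since $\xi$ is invariant under scaling, the coefficient $c$ in (4) may depend on $\theta$ at no cost.

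**Proposition 1** *Suppose that the sample has effective size $n$, that $\mathcal W$ has an $(M,L)$-representation, and that $E_\psi w=1$ for all $w\in\mathcal W$. Let $Y$ map $\Omega$ to a Euclidean space, with $|Y(x)-Y(y)|\le1$ for all $x,y$. Then, for $\varepsilon>0$,*

$$P\Big(\sup_{w\in\mathcal W}\Big|\frac{\hat E(wY)}{\hat Ew}-E_\psi(wY)\Big|>\varepsilon\Big)\le2\exp\Big(L-\frac{n\varepsilon^2}{100M}\Big).$$

*Proof:* Both means lie in the convex hull of $Y(\Omega)$, so we may assume $\varepsilon<1$. We may also assume that $t=n\varepsilon^2/(100M)-L$ is positive. After a translation, $E_\psi Y=0$, and therefore $|Y|\le1$.

The vector $G=(\frac12,Y)$ satisfies $|G|^2\le5/4$ and

$$\langle G(x),G(y)\rangle\ge\tfrac14-\tfrac14|Y(x)-Y(y)|^2\ge0.$$

So (5) applies to every $\varphi_sG$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-t}$,

$$\int\exp\big(\tfrac38n\,\xi(\varphi_sG)\big)\,\nu(ds)\le e^t.$$

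We work on this event, which does not depend on $w$.

Fix $w$, and put $W=\hat Ew$ and $A=\hat E(wY)-E_\psi(wY)$. By (4), Cauchy–Schwarz and Donsker–Varadhan,

$$\begin{aligned}\tfrac14(W-1)^2+|A|^2&=\Big|\int c(s)\,(\hat E-E_\psi)(\varphi_sG)\,\rho(ds)\Big|^2\\&\le\int\xi(\varphi_sG)\,\rho(ds)\int c(s)^2\,(\hat E+E_\psi)(\varphi_s^2|G|^2)\,\rho(ds)\\&\le\frac{8(\mathcal K(\rho,\nu)+t)}{3n}\cdot\frac54M_w(W+1)\\&\le\frac{10M(L+t)}{3n}(W+1)=\frac{\varepsilon^2}{30}(W+1).\end{aligned}$$

If $W\le1/2$, the first expression is at least $1/16$ and the last is at most $1/20$. Hence $W>1/2$. The error to be bounded equals $|A-(W-1)E_\psi(wY)|/W$, and its square is at most

$$\frac{(|A|+|W-1|)^2}{W^2}\le\frac5{W^2}\Big(|A|^2+\tfrac14(W-1)^2\Big)\le\frac{\varepsilon^2}6\cdot\frac{W+1}{W^2}\le\varepsilon^2.\qquad\square$$

### 4.2 Proof of theorem 1

Apply proposition 1 to $Y=H/|H|$ and $\varepsilon=\eta/|H|$, using (3) and lemmas 1 and 3. A probability is at most its square root, so

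$$P(\Delta>\eta)\le\sqrt2\,e^{L/2}\exp\Big(-\frac{k\eta^2e^{-R}}{200|H|^2}\Big).$$

For $d\ge2$ we have $L/2\le\frac{d-1}2\log(1+5R/d)$. For $d=1$ we have $\sqrt2\,e^{5/4}<5$. $\square$

### 4.3 Proof of theorem 2

We use the classical reduction to testing [17]. The alternatives sit on well-separated directions, each probed by one parameter, an idea also found in the coreset lower bounds of [13].

**Lemma 4** *Let $N_0=(1+R/(13d))^{(d-1)/2}$. There are distinct unit vectors $y_1,\dots,y_N\in\mathbb R^d$, at mutual distances at most $1$, such that $N_0/4\le N\le e^R$ and*

$$\sum_{j\ne i}e^{-R|y_i-y_j|^2/2}\le1\quad\text{for all }i.\tag{6}$$

*Proof:* For $d=1$ take $N=1$. Otherwise let $z=U/\sqrt{d-1}$, with $U$ uniform on $[-\frac12,\frac12]^{d-1}$, and let $y=(\sqrt{1-|z|^2},z)$. Such vectors make an angle at most $\pi/6$ with the first axis, so their mutual distances are at most $1$.

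Put $s=R/(2(d-1))$. The integral $\int_{-1/2}^{1/2}e^{-s(v-t)^2}dv$ is largest at $t=0$; call this value $I$. Replacing the unit square by the centred disc of the same area gives

$$I^2\le\frac{1-e^{-s/\pi}}{s/\pi}\le\Big(1+\frac s{2\pi}\Big)^{-1}\le\Big(1+\frac R{13d}\Big)^{-1}.$$

Since $|y-y'|\ge|z-z'|$, two independent copies satisfy $Ee^{-R|y-y'|^2/2}\le I^{d-1}\le1/N_0$.

Draw $1+\lfloor N_0/2\rfloor$ independent copies. This number lies between $N_0/2$ and $N_0\le e^R$. By Markov's inequality, each copy satisfies (6) with probability at least $1/2$. In some realization the copies are distinct and at least half of them satisfy (6). Keep those. $\square$

Write $Y=-H/D$, $u=D(\theta-\psi)$ and $\varepsilon=\eta/D$. If $\mu$ is the law of $Y$ under $\pi_\psi$, the task is to estimate

$$\bar y_\mu(u)=\frac{\int ye^{\langle u,y\rangle}\mu(dy)}{\int e^{\langle u,y\rangle}\mu(dy)}$$

within $\varepsilon$, for all $|u|\le R$.

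Any finitely supported $\mu$ can be approximated arbitrarily well by choosing the multiplicities of the values of $H$. The separations obtained below are strict, so they survive this perturbation, while the law of the sample moves arbitrarily little in total variation. We may thus argue directly with laws $\mu$. All of them charge the origin, and we take $H_0=0$. (One can instead add, with negligible mass and without increasing the diameter, a small simplex and its centre, and use the centre for $H_0$. Then $f$ is strictly concave and has a maximum.)

Let $p=e^{-R}/2$, $\alpha=50\varepsilon\le1$ and $\beta=\alpha p$. Let $\mu_0$ give mass $p$ to each $y_i$, and the remaining mass, which is at least $1/2$, to the origin. Put $\mu_i=(1-\beta)\mu_0+\beta\delta_{y_i}$. The common support has diameter $1$.

At $u=Ry_i$ we have $\langle u,y_j\rangle=R-R|y_i-y_j|^2/2$. By (6), $z_0=\int e^{\langle u,y\rangle}d\mu_0\le2$. The tilted version of $\mu_0$ therefore gives mass at least $1/4$ to the origin, so that $\langle y_i,y_i-\bar y_{\mu_0}(u)\rangle\ge1/4$. It follows that

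$$|\bar y_{\mu_i}(u)-\bar y_{\mu_0}(u)|=\frac{\alpha/2}{(1-\beta)z_0+\alpha/2}\,|y_i-\bar y_{\mu_0}(u)|\ge\frac\alpha{20}>2\varepsilon.$$

Suppose the estimator fails with probability at most $\delta$ under each of $\mu_0,\dots,\mu_N$. Consider the event that its output is not uniformly within $\varepsilon$ of $\bar y_{\mu_0}$. This event has probability at most $\delta$ under $\mu_0^{\otimes k}$, and at least $1-\delta$ under $N^{-1}\sum_{i\ge1}\mu_i^{\otimes k}$.

Let $\Lambda$ be the density of the second law with respect to the first. The functions $\ell_i=d\mu_i/d\mu_0=1-\beta+\alpha\mathbf 1_{\{y_i\}}$ satisfy

$$\int\ell_i\ell_j\,d\mu_0=1-\beta^2+\alpha^2p\,\mathbf 1_{i=j}.$$

Cauchy–Schwarz now gives

$$(1-\delta)^2\le\delta\int\Lambda^2d\mu_0^{\otimes k}\le\delta\big(1+e^{k\alpha^2p}/N\big).$$

If $\delta\le1/4$, then $(1-\delta)^2-\delta\ge1/4$, whence $\delta\ge\frac14Ne^{-k\alpha^2p}$. As $N\ge N_0/4$ and $\alpha^2p=1250\varepsilon^2e^{-R}$, the theorem follows. $\square$

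## 5 Returns to a neighborhood of $\theta^*$

In this section $f$ is strictly concave with maximizer $\theta^*$, and (2) is run with constant $a$ and $k$. Put

$$R=a|H|,\qquad F=f(\theta^*)-f,\qquad s_a=\min_{|\theta-\theta^*|=a}F(\theta)>0.$$

Proposition 1 of [18] gives recurrence in neighborhoods which must contain the ball of radius $a$ around $\theta^*$. The following statement has no such restriction, and is quantitative.

**Proposition 2** *Let $B=5(1+5R/d)^{(d-1)/2}$. For $0<\alpha\le s_a/2$ and every $n\ge\max(1,2F(\theta_0)/s_a)$,*

$$P(F(\theta_n)>\alpha)\le4\sqrt B\exp\Big(-\frac{k\alpha^2e^{-R}}{1600R^2}\Big).$$

*If the right-hand side is less than $1$, then almost surely $F(\theta_n)\le\alpha$ infinitely often.*

*Proof:* Let $\Delta_j$ be the value of $\Delta$ at step $j$. On the ball used at this step, $\hat f_{\theta_j,k}-f$ is $\Delta_j$-Lipschitz. Hence $F(\theta_{j+1})\le F(\theta)+2a\Delta_j$ for every $\theta$ in the ball.

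Take $\theta=\theta^*$ if possible. Otherwise take the point of $[\theta^*,\theta_j]$ at distance $a$ from $\theta_j$. By convexity, $F$ increases at least as much on the last piece of length $a$ of this segment as on the first. In both cases we obtain a recursion of Lindley's type:

$$F(\theta_{j+1})\le(F(\theta_j)-s_a)^++2a\Delta_j.$$

Iterate it from the last $j<n$ with $F(\theta_j)\le s_a$, or from $j=0$ if there is none. In the latter case use $F(\theta_0)\le ns_a/2$. This shows that $F(\theta_n)>\alpha$ implies

$$2a\sum_{j=n-l}^{n-1}\Delta_j>l\alpha\quad\text{for some }l\in\{1,\dots,n\},$$

and then $\sum_{j=n-l}^{n-1}\Delta_j^2>l\alpha^2/(4a^2)$.

Let $b=ke^{-R}/(200|H|^2)$. By theorem 1, the conditional expectation of $e^{b\Delta_j^2/2}$ given the past is at most $\int_0^\infty\min(1,B/z^2)\,dz=2\sqrt B$. The event with index $l$ therefore has probability at most $q^l$, where $q=2\sqrt Be^{-b\alpha^2/(8a^2)}$. Summing over $l$ gives the announced bound $2q$ when $q\le1/2$. For $q>1/2$ that bound is trivial.

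If $2q<1$, the conditional probability of a later visit to $\{F\le\alpha\}$ is always at least $1-2q$. Lévy's zero-one law gives the last assertion. $\square$

## 6 Strategies of optimal cost

Following [18], a strategy is a finite sequence $(a_p,k_p)_{p\le n}$, with range $\sum a_p$ and cost $\Gamma=\sum k_p$. Its accumulated risk is $\sum_p\mathcal E(k_p,a_p)$. For $\mathcal E(k,a)$ we take the exact supremum of $P(\Delta>\eta)$ over models with $|H|\le D$, where [18] uses an upper bound.

Younes asks for the cheapest strategy with given range and risk, and studies the constant ones. Theorems 1 and 2 give the order of the minimum over all strategies.

**Proposition 3** *Let $\eta\le D/50$, $\sigma\le1/32$ and $rD\ge1$. In every dimension, the least cost of a strategy with range at least $r$ and accumulated risk at most $\sigma$ satisfies*

$$\Gamma_{\min}\asymp\frac{rD^3}{\eta^2}\log\frac{rD}\sigma.$$

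*This order is attained with $a_p=1/D$.*

*Proof:* Take $n=\lceil rD\rceil$, $a_p=1/D$ and $k_p=\lceil544(D/\eta)^2\log(61n/\sigma)\rceil$. By theorem 1, each step has risk at most $\sigma/n$. This gives the upper bound.

For an arbitrary admissible strategy, put $R_p=a_pD$, $T=\sum R_p\ge rD$ and $l_p=1250k_p(\eta/D)^2e^{-R_p}$. Theorem 2 gives $\sum e^{-l_p}\le16\sigma\le1/2$. In particular $l_p\ge\log2$. By concavity of the logarithm, with weights $R_p/T$,

$$\sum_pR_p(l_p+\log R_p)\ge T\log\frac T{16\sigma}\ge\frac{rD}5\log\frac{rD}\sigma.$$

Now $\log R_p\le R_p/e\le R_pl_p$, and $x+x^2\le e^x$ for $x\ge0$. So the left-hand side is at most $\sum e^{R_p}l_p=1250(\eta/D)^2\Gamma$. $\square$

## 7 Extending the estimates

We begin with the coordinatewise reading of $|H|$. The exponent is the same, but the price of uniformity is different.

**Theorem 3** *With $R=a|H|_\infty$ and $L_\infty$ as in lemma 2,*

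$$P(\Delta_\infty>\eta)\le2d\exp\Big(L_\infty-\frac{k\eta^2e^{-R}}{100|H|_\infty^2}\Big).$$

*Let $k^*_\infty(\delta)$ be the analogue of $k^*(\delta)$ for these norms and for models with $|H|_\infty\le D$. If $d\ge3$, $\eta\le D/1000$ and $\delta\le1/32$, then, with $R=aD$,*

$$k^*_\infty(\delta)\asymp e^R\frac{D^2}{\eta^2}\Big(L_\infty+\log\frac d\delta\Big).$$

*Proof:* For the upper bounds, apply proposition 1 and lemmas 2 and 3 to each coordinate of $H/|H|_\infty$.

For the lower bound, normalize as in section 4.3, now with $Y\in[0,1]^d$ and $|u|_1\le R$. It suffices to bound $k\varepsilon^2e^{-R}$ from below by a multiple of each term separately. The term $\log(1/\delta)$ comes from theorem 2 in dimension one. For the others we use Fano's inequality [17] in the following form. If $N\ge2$ laws have mutual divergences at most $K$, and each is identified from $k$ independent draws with error probability at most $1/30$, then $kK\ge\frac12\log N$.

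Suppose first that $R<1$. Then $L_\infty$ is at most a multiple of $\log d$. Consider the $d$ laws with densities $1+5\varepsilon(1-2y^{(i)})$ with respect to the uniform law on $\{0,1\}^d$. Their means are $5\varepsilon/2$ apart, and their mutual divergences are at most $100\varepsilon^2$. Fano's inequality gives the claim.

Suppose now that $R\ge1$. Call *block* a finitely supported measure $\kappa$ on $[0,1]^q$, together with indicator functions $r_1,\dots,r_m$ and vectors $v_1,\dots,v_m\in[0,\infty)^q$, with $m\ge2$ and $|v_i|_1\le\ell$, such that the functions $e_i(z)=e^{-\langle v_i,z\rangle}$ satisfy

$$\kappa(r_1)=\dots=\kappa(r_m)\le1,\qquad\kappa(e_i)\le1,\qquad\kappa((r_i-r_j)e_i)\ge\tfrac1{10}\quad(j\ne i).$$

We use two blocks.

(A) Take $q=m$ and $\ell=1$. Let $\kappa$ be the uniform probability on $\{0,1\}^m$, let $r_i(z)=1-z^{(i)}$, and let $v_i$ be the $i$-th basis vector. Then $\kappa((r_i-r_j)e_i)=(1-e^{-1})/4$.

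(B) Take $q=2$ and $\ell=2\cdot4^m$. Let $\kappa$ be the counting measure on the points $z_i=(4^{-i},4^{i-m-1})$, $1\le i\le m$, let $r_i=\mathbf 1_{\{z_i\}}$, and let $v_i=(4^i,4^{m+1-i})$. Here $\langle v_i,z_j\rangle=4^{i-j}+4^{j-i}$, so $\kappa(e_i)\le1$ and $\kappa((r_i-r_j)e_i)\ge e^{-2}-e^{-4}$.

Let $J\ge1$ satisfy $Jq\le d-1$ and $J\ell\le R$. For both blocks, the mass of $\kappa$ is then at most $e^R$. Choose $J$ disjoint groups of $q$ coordinates, avoiding the first coordinate. Let $y_g(z)\in[0,1]^d$ equal $1-z$ on group $g$ and $1$ elsewhere.

Put $\alpha=1000\varepsilon\le1$. For a word $\mathbf i\in\{1,\dots,m\}^J$, let $\mu_{\mathbf i}$ be the sum over $g$ of the images under $y_g$ of the measures

$$\frac{e^{-R}}{4J}(1+\alpha r_{i_g})\,\kappa,$$

completed to a probability by a mass $p_0$ at the origin. This mass lies in $[\frac12,1]$ and does not depend on $\mathbf i$. Bounding $\mathcal K$ by the $\chi^2$ divergence before taking images gives $\mathcal K(\mu_{\mathbf i},\mu_{\mathbf j})\le\alpha^2e^{-R}/2$.

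Let $u_{\mathbf i}$ equal $v_{i_g}$ on each group $g$, have first coordinate $R-\sum_g|v_{i_g}|_1\ge0$, and vanish elsewhere. Then $|u_{\mathbf i}|_1=R$ and $\langle u_{\mathbf i},y_g(z)\rangle=R-\langle v_{i_g},z\rangle$. The first coordinate of $\bar y_{\mu_{\mathbf j}}(u_{\mathbf i})$ is thus $A_{\mathbf{ij}}/(p_0+A_{\mathbf{ij}})$, where

$$A_{\mathbf{ij}}=\frac1{4J}\sum_g\kappa\big((1+\alpha r_{j_g})e_{i_g}\big)\le\frac12.$$

If the two words differ in at least $J/4$ places, then $A_{\mathbf{ii}}-A_{\mathbf{ij}}\ge\alpha/160$. The derivative of $A/(p_0+A)$ is at least $4/9$ on $[0,\frac12]$, so the two tilted means differ by at least $\alpha/360>2\varepsilon$.

A Hamming ball of radius $J/4$ contains at most $e^{0.57J}(m-1)^{J/4}\le m^{5J/6}$ words. Greedy selection therefore yields at least $m^{J/6}$ words at mutual distances at least $J/4$. By Fano's inequality,

$$k\varepsilon^2e^{-R}\ge c\,J\log m$$

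for a universal $c>0$.

Use block (A) with $J=\min(\lfloor R\rfloor,\lfloor(d-1)/2\rfloor)$ and $m=\lfloor(d-1)/J\rfloor$. We have $m^2\ge m+2\ge1+d/J$ and $J\ge\min(R/2,d/4)$. The function $x\log(1+d/x)$ is positive, increasing, concave and at most $d$. So $J\log m$ dominates multiples of both $R\log(1+d/R)$ and $\log d$.

If $R<16d$, the first term of $L_\infty$ is at most $2R$, and is covered as well. If $R\ge16d$, we obtain it from block (B) with $J=\lfloor(d-1)/2\rfloor$ and $m=\lfloor\log_4(R/d)\rfloor$. $\square$

For $d=1$ the two readings coincide and corollary 1 applies. We do not claim that theorem 3 is sharp for $d=2$.

We finally let the sample be a Markov chain, as it is in practice. Theorem 6 of [18] treats stationary chains and keeps the factor $de^{2R}$. Here it is enough to compute an effective size.

**Theorem 4** *Let $X_1,\dots,X_k$ be a Markov chain with kernel $Q$ and invariant law $\pi_\psi$. Let $\tau\ge1$, and assume one of the following:*

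*(i) the chain is stationary, and $Q$ has norm at most $1-1/\tau$ on the centred functions of $L^2(\pi_\psi)$;*

*(ii) the initial law is arbitrary, $\tau$ is an integer, and $|Q^\tau(x,A)-Q^\tau(y,A)|\le1/16$ for all $x,y,A$.*

*Then the sample has effective size $k/(5000\tau)$. The deviation bounds of theorems 1 and 3 hold with this number in place of $k$.*

*Proof:* We first show that, for $g$ with $E_\psi g=0$ and $|g|\le1/(8\tau)$,

$$E\exp\sum_{p=1}^kg(X_p)\le2\exp(36\tau k\,E_\psi g^2).\tag{7}$$

Bernstein inequalities of this kind are known [10], [11], [15]. We include the usual operator argument to fix the constants.

Consider a stationary chain whose kernel $Q$ has norm at most $1-\gamma$ on centred functions. Let $g$ be centred, with $|g|\le\gamma/2$ and $\sigma^2=E_\psi g^2$. Decompose the operator $Th=Q(e^gh)$ along constants and centred functions. The norms of its four blocks are bounded by the entries of

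$$\begin{pmatrix}1+\sigma^2&2\sigma\\2\sigma&1-\gamma/2\end{pmatrix},$$

because $E_\psi e^g\le1+\sigma^2$, $\|e^g-1\|_2\le2\sigma$ and $(1-\gamma)e^{\gamma/2}\le1-\gamma/2$. The largest eigenvalue of this matrix is at most $1+9\sigma^2/\gamma$. Therefore

$$E\exp\sum_{p=1}^mg(X_p)=\langle1,T^m1\rangle\le\exp(9m\sigma^2/\gamma),$$

which proves (7) in case (i).

In case (ii), the measure $|Q^\tau(x,\cdot)-\pi_\psi|$ has mass at most $1/8$. For centred $h$, Cauchy–Schwarz gives $(Q^\tau h)^2\le\frac18(Q^\tau(h^2)+E_\psi h^2)$. So $Q^\tau$ has norm at most $1/2$ on centred functions. For a stationary copy $(X'_p)$, Hölder's inequality over the residue classes modulo $\tau$ then gives

$$E\exp\sum_pg(X'_p)\le\exp(18\tau k\sigma^2)\quad\text{when }|g|\le1/(4\tau).$$

Couple the two chains maximally every $\tau$ steps. They agree after time $\tau U$, where $U\ge1$ and $P(U>j)\le16^{-j}$. For $|g|\le1/(8\tau)$ the two sums differ by at most $U/4$, and $Ee^{U/2}\le2$. Cauchy–Schwarz yields (7).

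Next, let $V$ be real-valued, with $E_\psi V^2=1$. Put $n_0=k/\tau$. Given $t>0$, let $b=\sqrt{n_0/t}$, $I=\mathbf 1_{|V|>b}$ and $V_0=V(1-I)$. Note that $E_\psi I\le t/n_0$. Apply (7) and Markov's inequality to the three functions

$$\pm\frac{V_0-E_\psi V_0}{16\tau b},\qquad\frac{I-E_\psi I}{8\tau}.$$

For each of them, $36\tau kE_\psi g^2\le t$. Hence, with probability at least $1-6e^{-t}$,

$$|\hat EV_0-E_\psi V_0|\le32\sqrt{t/n_0},\qquad\hat EI\le17t/n_0.$$

Bounding $\hat E(|V|I)$ and $E_\psi(|V|I)$ by Cauchy–Schwarz, we get on this event

$$|\hat EV-E_\psi V|\le\sqrt{t/n_0}\,\Big(33+\sqrt{17\,\hat EV^2}\Big).$$

Thus $P(n_0\xi(V)>1106\,t)\le6e^{-t}$. Integration gives $E\exp(n_0\xi(V)/8000)\le2$, and by scaling this holds for every real-valued $V$.

Finally, let $V$ be vector-valued and let $\zeta$ be an independent standard Gaussian vector. Since $E_\zeta|\langle\zeta,v\rangle|=\sqrt{2/\pi}\,|v|$ and $E_\zeta\langle\zeta,v\rangle^2=|v|^2$, Cauchy–Schwarz gives

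$$\xi(V)\le\frac\pi2\,E_\zeta\,\xi(\langle\zeta,V\rangle).$$

By Jensen's inequality, $E\exp(n_0\xi(V)/(4000\pi))\le2$. This implies (5) with $n=n_0/5000$, and proposition 1 applies. $\square$

The factor $\tau$ cannot be improved. The stationary chain which redraws its state from $\pi_\psi$ with probability $1/\tau$, and otherwise stays put, satisfies (i). It also satisfies (ii) with $\lceil3\tau\rceil$ in place of $\tau$. With probability at least $1/2$, independently of the values drawn, it uses at most $1+2k/\tau$ draws. Conditioning on this event turns an estimator with failure probability $\delta$ into one for independent samples with failure probability at most $2\delta$. For $\eta\le D/50$ and $\delta\le1/64$, theorem 2 gives $k^*(2\delta)\ge2$, so $k\ge\tau k^*(2\delta)/4$. The worst-case sample size for Markov chains is therefore of order $\tau$ times (1).
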